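# Disclosure in AI Supply Chains: How Much Suppliers Must Reveal for Faithful Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

When an AI product is assembled from models owned by different organizations, its deployer must explain decisions using whatever its suppliers send. Hopkins et al. showed that combining the suppliers' explanations by the chain rule can amplify error exponentially in the depth of the supply chain. We ask how much suppliers must disclose if they may send any message at all. The answer is governed by one graph parameter $\tau$, the fractional packing number of the suppliers' ancestor sets.

We give two case studies. For classifiers described by $P$ bits, $\Theta(P^{1-1/\tau})$ bits per supplier are necessary and sufficient when $\tau>1$, and $O(\log P)$ bits suffice when $\tau=1$. We also determine every achievable division of this burden among suppliers. For Lipschitz models on $\rho$ features, accuracy $\varepsilon$ costs $\varepsilon^{-\max\{\rho(1-1/\tau),\,2\rho/(\rho+2)\}}$ bits, up to logarithmic factors. Our analysis also determines the classical simultaneous-message complexity of the $k$-party Gap-Parity problem: without shared randomness it is $\Theta(n^{1-1/k})$.

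## 1 Introduction

The organization that deploys an AI system often cannot inspect the models on which the system depends. It may nevertheless be required to explain the system's decisions.

Consider a lender (`Org C`) whose model uses an income estimate from `Org A` and a fraud score from `Org B`. To explain a rejection, the lender needs to know how the whole pipeline responds to perturbations of the application. Each supplier can summarize its own model by evaluating a few random perturbations. The lender, however, needs both outputs on the *same* perturbations, and the suppliers may not know of each other. A short list of perturbations fixed in advance gives no guarantee, since a model can behave atypically on that list.

Hopkins et al. [1] model such arrangements as directed graphs. They analyze one reporting rule, in which each organization passes on a local linear explanation, and find that fidelity deteriorates with depth and width. This leaves open whether the fault lies with the rule or with the supply chain. We therefore ask: **how many bits must each supplier disclose, under the best possible rule, for the deployer to recover the end-to-end explanation?**

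**Our contributions.** In Section 3, we formalize disclosure protocols and introduce $\tau$, which measures how many independent origins a supply chain has. In Section 4, we characterize the necessary disclosure for classifiers on every acyclic supply chain. We show that the bound persists when everything downstream of the base models is public. In Section 5, we find the optimal exponent for Lipschitz models and identify a transition at $\tau=1+2/\rho$. All proofs appear in the Appendix.

## 2 Background and Related Work

### 2.1 Explaining Composed Models

Hopkins et al. [1] study local linear explanations in the style of LIME [2], with noisy estimates and a vanishing radius. They note that a deployer could instead query its suppliers repeatedly, and set this aside on grounds of cost. Chen, Lundberg and Lee [3] propagate approximate Shapley values through models held by separate institutions. Both works analyze particular rules. Information-theoretic limits have been studied for explaining a single model from queries [4]. To our knowledge, the disclosure required by a supply chain has not been studied.

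### 2.2 Related Work in Communication Complexity

When all suppliers report directly to the deployer, our setting is simultaneous message passing. For two players with private coins, equality of $n$-bit strings costs $\Theta(\sqrt n)$ bits [5–7]. Bavarian, Gavinsky and Ito [8] relate the two-player cost of imperfectly shared randomness to the cost of producing collisions. Fischer, Oshman and Zwick [9] extend the square-root relation between private-coin and deterministic cost to many players.

The closest work is by Gavinsky, Ito and Wang [10], who introduced Gap-Parity. For fixed $k\ge3$, they prove a lower bound of $\Omega(n^{1-2/k})$ without shared randomness. They prove $\Omega(n^{1-r/k})$ when every $r$ players share a random string, for $2\le r<k$. Montealegre, Rapaport and Valenzuela [11] study a related search problem. They obtain $\Theta(n^{1-1/k})$ when the referee may abort but never err, and $\Omega(n^{(k-1)/(k+1)})$ with bounded error.

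The lower bounds in [10, 11] also hold for quantum messages. Ours are classical, but they give the exact exponent with bounded error for every pattern of shared strings. The symmetric case $r\ge2$ recovers the bound in [10].

We borrow several ideas. Our protocols combine Newman's sampling argument [12], collisions [5, 8] and multilevel Monte Carlo [13]. The use of Finner's inequality [14] with a hybrid argument comes from [10]. One case of Theorem 2 adapts the argument of Babai and Kimmel [7] to information cost, in the spirit of [15]. The main new ingredients are Lemma 3 and the second-moment estimate in Appendix C.

## 3 Disclosure on Directed Graphs

### 3.1 Model

**Supply chains.** Let $G=(V,E)$ be a finite directed acyclic graph with a single sink $t$, the *deployer*. The other nodes are datasets and a set $\mathcal M$ of $k\ge1$ upstream models, the *suppliers*. Datasets have no parents and are not evaluated at prediction time. Following [1], each $v\in\mathcal M\cup\{t\}$ holds a function $h_v$ and computes

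$$f_v(x)=h_v\big(x,(f_p(x))_{p\in \mathrm{pa}(v)\cap\mathcal M}\big),\qquad x\in\mathbb R^\rho .$$

A *base model* is a supplier with no parent in $\mathcal M$.

**Explanations.** Let $u$ be uniform on the unit ball. Since $\mathbb E[uu^\top]=I/(\rho+2)$, the $\delta$-local linear explanation of $g$ at $z$ defined in [1] equals $(\rho+2)\,\mathbb E[g(z+\delta u)u]$. We fix $z$ and $\delta>0$, rescale so that $z=0$ and $\delta=1$, and drop the constant. The target is thus

$$\mathcal E(f_t)=\mathbb E[f_t(u)\,u].$$

**Definition 1 (Disclosure protocol).** Each $h_v$ belongs to a publicly known class $\mathcal H_v$. After the models are fixed, every node draws an independent finite string of coins $R_v$. Each $v\ne t$ sends its children a message $M_v$, computed from its model (if any), its coins and its parents' messages. Supplier $v$ sends $s_v\ge1$ bits. The deployer uses $h_t$, $R_t$ and its parents' messages to output $\hat{\mathcal E}$. The protocol is *$\varepsilon$-faithful* if, for every choice of models,

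$$\Pr\big[\|\hat{\mathcal E}-\mathcal E(f_t)\|_2\le\varepsilon\big]\ge 2/3 .$$

A dataset's message is a random tag issued by its provider. Our protocols use short tags, and our lower bounds allow tags of any length.

**Definition 2 (Packing number).** Let $A(v)$ consist of $v$ and its ancestors. A *packing* is a vector $y\in\mathbb R_{\ge0}^{\mathcal M}$ such that

$$\sum_{v:\,a\in A(v)}y_v\le1\qquad\text{for every node }a\neq t .$$

Let $\tau=\tau(G)$ be the maximum of $\sum_v y_v$ over all packings.

Every packing has $y_v\le1$. The maximum is attained on base models, because the weight of any supplier $v$ can be moved to a base model in $A(v)$. Unless stated otherwise, constants may depend on $G$ and $\rho$.

### 3.2 Examples

**Example 1 (Common origin).** We have $\tau=1$ exactly when some node lies in every $A(v)$. This includes linear chains of any depth.

**Example 2 (Independent origins).** Without datasets, $\tau$ is the number of base models. For the inverted trees in the experiments of [1], it is the number of leaves.

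**Example 3 (Shared datasets).** If every $r$ of $k$ base models share a dataset, then $\tau=k/r$. Three base models that share datasets in pairs give $\tau=3/2$.

## 4 Case Study 1: Disclosure for Classifiers

### 4.1 Problem Setup

We call $(\mathcal H_v)$ *$P$-bit classes* if each consists of at most $2^P$ measurable functions with values in $\{\pm1\}$. An example is a fixed architecture whose weights occupy $P$ bits. Sending $O(P)$ bits always suffices, since suppliers can forward their models. We ask how much less they can reveal. Let $\varepsilon_0=\frac14\mathbb E[\max(u_1,0)]$.

### 4.2 Independent Origins Determine the Cost

**Theorem 1.** *Fix $G$, $\rho$ and $0<\varepsilon\le\varepsilon_0$, and let $P\to\infty$. For $b\in[0,1]^{\mathcal M}$, the following are equivalent.*

1. *All $P$-bit classes admit an $\varepsilon$-faithful protocol with $s_v=O(P^{b_v}+\log P)$ for every supplier $v$.*
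2. *Every packing $y$ satisfies $\sum_v y_v(1-b_v)\le1$.*

*In the worst case over $P$-bit classes, the least achievable value of $\max_v s_v$ is $\Theta(P^{1-1/\tau})$ if $\tau>1$, and $O(\log P)$ if $\tau=1$. For a linear chain of $d$ suppliers, $O(\varepsilon^{-2}+\log(Pd\rho))$ bits suffice, with an absolute constant.*

The proof is given in Appendices A and B. We draw three conclusions.

First, **depth is not an intrinsic obstacle to explanation.** A linear chain retains its accuracy with messages that grow only logarithmically in its depth.

Second, **independent origins are an obstacle under every reporting rule.** With three unrelated base models, some supplier must send on the order of $P^{2/3}$ bits. Sharing datasets in pairs lowers this to $P^{1/3}$. Shared ancestors, which [1] discusses as a source of hidden interactions, here provide a means of coordination.

Third, **one supplier's reticence burdens the others.** Two unrelated base models need $b_1+b_2\ge1$. If one sends only $O(\log P)$ bits, the other must send $P^{1-o(1)}$.

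### 4.3 Publishing Downstream Models Does Not Help

One might attribute the cost to suppliers not knowing how their outputs will be used. The next result rules this out.

In *Gap-Parity* [10], each base model holds a string $X_v\in\{\pm1\}^n$ and no other node has an input. The mean $\frac1n\sum_j\prod_vX_v(j)$ is promised to exceed $1/3$ in absolute value. The deployer must find its sign with probability at least $2/3$.

**Theorem 2.** *Fix $G$. Gap-Parity can be solved with $O(n^{1-1/\tau}+\log n)$ bits per supplier. In every protocol, some base model sends $\Omega(n^{1-1/\tau})$ bits, even if the deployer sees all messages and coins. Consequently, the bound $\Omega(P^{1-1/\tau})$ in Theorem 1 holds even for classes in which every model other than the base models is fixed and public.*

The proof is given in Appendix C. Taking $k$ unrelated base models shows that **the classical private-coin complexity of $k$-party Gap-Parity is $\Theta(n^{1-1/k})$** for every fixed $k\ge2$.

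## 5 Case Study 2: Disclosure for Lipschitz Models

The hard classifiers in Section 4 are discontinuous. We now show that the obstacle remains when no model can amplify a perturbation.

### 5.1 Problem Setup

Write $o$ for the vector of parent outputs, with entries in $[-1,1]$. Let $\mathcal H_v$ contain all $[-1,1]$-valued functions satisfying

$$|h_v(x,o)-h_v(x',o')|\le\max\{\|x-x'\|_2,\ \|o-o'\|_\infty\}.$$

By induction, every $f_v$ is then 1-Lipschitz. Let $s^*(\varepsilon)$ be the least value of $\max_vs_v$ over $\varepsilon$-faithful protocols.

### 5.2 Independence Becomes Costly Beyond a Threshold

**Theorem 3.** *Fix $G$ and $\rho$, and let*

$$\alpha=\max\Big\{\rho\Big(1-\frac1\tau\Big),\ \frac{2\rho}{\rho+2}\Big\}.$$

*There are constants $c,C>0$ such that, for all small $\varepsilon$,*

$$c\,\varepsilon^{-\alpha}\le s^*(\varepsilon)\le C\,\varepsilon^{-\alpha}\log^3(1/\varepsilon).$$

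The proof is given in Appendix D. The second exponent is the classical one for randomized integration of a single Lipschitz function [16]. Thus **independent origins leave the exponent unchanged if and only if $\tau\le1+2/\rho$.** With twelve features, as in the experiments of [1], a linear chain has exponent $12/7$. Two unrelated base models have exponent $6$.

## 6 Conclusion

The disclosure needed for faithful explanations is set by the packing number of the supply chain. This suggests a simple remedy. If the deployer sends a fresh random seed upstream with its query, all suppliers gain a common ancestor and $\tau$ becomes 1. Without such coordination, no choice of reporting format avoids our lower bounds.

These bounds concern worst-case models at a fixed radius, and particular trained models may need much less. They complement the analysis of the chain rule in [1], which concerns estimation noise as the radius vanishes.

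## References

1. A. Hopkins, S. H. Cen, I. Struckman, A. Ilyas, L. Videgaray, A. Mądry. AI supply chains: An emerging ecosystem of AI actors, products, and services. arXiv:2504.20185, 2025.
2. M. T. Ribeiro, S. Singh, C. Guestrin. "Why should I trust you?" Explaining the predictions of any classifier. KDD, 2016.
3. H. Chen, S. M. Lundberg, S.-I. Lee. Explaining a series of models by propagating Shapley values. arXiv:2105.00108, 2021.
4. E. Karakaya, O. Ercetin. The query channel: Information-theoretic limits of masking-based explanations. arXiv:2604.16689, 2026.
5. A. Ambainis. Communication complexity in a 3-computer model. *Algorithmica*, 1996.
6. I. Newman, M. Szegedy. Public vs. private coin flips in one round communication games. STOC, 1996.
7. L. Babai, P. Kimmel. Randomized simultaneous messages: Solution of a problem of Yao in communication complexity. CCC, 1997.
8. M. Bavarian, D. Gavinsky, T. Ito. On the role of shared randomness in simultaneous communication. ICALP, 2014.
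9. O. Fischer, R. Oshman, U. Zwick. Public vs. private randomness in simultaneous multi-party communication complexity. SIROCCO, 2016.
10. D. Gavinsky, T. Ito, G. Wang. Shared randomness and quantum communication in the multi-party model. CCC, 2013.
11. P. Montealegre, I. Rapaport, J. Valenzuela. On the limits of quantum multiparty simultaneous communication. arXiv:2609.10289, 2026.
12. I. Newman. Private vs. common random bits in communication complexity. *Information Processing Letters*, 1991.
13. S. Heinrich. Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*, 2001.
14. H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 1992.
15. A. Chakrabarti, Y. Shi, A. Wirth, A. Yao. Informational complexity and the direct sum problem for simultaneous message complexity. FOCS, 2001.
16. N. S. Bakhvalov. On the approximate calculation of multiple integrals. *Vestnik MGU*, 1959.

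# Appendix

## A Proof of Theorem 1: Upper Bounds

The idea is to start from a long public list of perturbations and let each node discard a random part of it. A supplier reports only on what all of its ancestors kept.

A *probe* is a list of inputs to the pipeline. For weights $\omega$ on nodes, write $\omega(S)=\sum_{a\in S}\omega_a$.

**Lemma 1.** *Consider $N=2^n$ public probes, on each of which a supplier's outputs occupy $\ell$ bits. Suppose the deployer can compute a vector $F(j)$ from its parents' outputs on probe $j$, with $\|F(j)\|_2\le B$. Let $\omega$ be a probability vector on $V\setminus\{t\}$ with $\nu$ nonzero entries, and let $1\le m\le N$. There is a protocol with*

$$s_v\le 2^{\nu}\ell N(m/N)^{\omega(A(v))}+2\nu n$$

*that gives an unbiased estimate of $\frac1N\sum_jF(j)$ with mean squared error at most $B^2/m$. The estimate is exact if $m=N$.*

*Proof.* Let $w_a=\lfloor\omega_a\log_2(N/m)\rfloor$ and $m'=N2^{-\sum_aw_a}\ge m$. Write each index as $j=(i,(j_a)_a)$, where $i\in[m']$ and $j_a\in\{0,1\}^{w_a}$.

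Each node with $w_a>0$ draws a map $\xi_a:[m']\to\{0,1\}^{w_a}$ with uniform, pairwise independent values. A truncated random affine map on $\mathbb F_{2^n}$ does this and has a $2n$-bit description. Node $a$ *keeps* $j$ if $j_a=\xi_a(i)$. Nodes with $w_a=0$ keep every index.

Each node forwards its own map and those of its ancestors. Supplier $v$ also sends its outputs on the probes kept by all of $A(v)$. It can compute them because $A(p)\subseteq A(v)$ for each parent $p$. There are exactly $N2^{-w(A(v))}$ such probes, which gives the bound on $s_v$.

The deployer averages $F$ over the $m'$ probes $(i,(\xi_a(i))_a)$. These are pairwise independent, and the $i$th is uniform among indices with first component $i$. The claims follow. ∎

**Choosing the weights.** By linear programming duality, condition 2 of Theorem 1 holds exactly when some probability vector $\omega$ on $V\setminus\{t\}$ satisfies $\omega(A(v))\ge1-b_v$ for all $v$. In particular, some probability vector satisfies

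$$\omega(A(v))\ge1/\tau\qquad\text{for all }v\in\mathcal M.\tag{1}$$

**Choosing the probes.** There are at most $2^{P(k+1)}$ pipelines. Let $m=12/\varepsilon^2$, and let $N$ be the least power of two that is at least both $m$ and $8\rho\varepsilon^{-2}(P(k+1)+\ln(2\rho))$. Apply Hoeffding's inequality to $N$ independent points of the ball, with a union bound over pipelines and coordinates. This yields fixed points $u^1,\dots,u^N$ such that every pipeline satisfies

$$\Big\|\frac1N\sum_jf_t(u^j)u^j-\mathcal E(f_t)\Big\|_2\le\varepsilon/2 .$$

Apply Lemma 1 with $F(j)=f_t(u^j)u^j$ and $\ell=B=1$. By Markov's inequality, the additional error exceeds $\varepsilon/2$ with probability at most $1/3$.

Since $N=\Theta(P)$, condition 2 gives $s_v=O(P^{b_v}+\log P)$, and (1) gives $s_v=O(P^{1-1/\tau}+\log P)$. For a linear chain, put all weight on its first node. Then $\nu=1$ and $s_v\le2m+2\log_2N$. ∎

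## B Proof of Theorem 1: Lower Bounds

Suppose each supplier holds a string $X_v\in\{\pm1\}^N$ in place of a model, and put $Y(j)=\prod_{v\in\mathcal M}X_v(j)$. Let the *transcript* $T$ consist of all messages and all coins. Define

$$\Lambda=N\min_{y\text{ a packing}}\prod_v(s_v/N)^{y_v},\qquad K=(40k)^k .$$

If every $s_v\le s$, then $\Lambda\le N(s/N)^\tau$. Information is measured in nats.

We use **Finner's inequality** [14]. Let $(\zeta_a)$ be independent random variables, and let each $\Phi_v\ge0$ depend only on $(\zeta_a)_{a\in A(v)}$. Then every packing $y$ satisfies

$$\mathbb E\prod_v\Phi_v^{y_v}\le\prod_v(\mathbb E\Phi_v)^{y_v},$$

with the convention $0^0=1$.

### B.1 What the Transcript Reveals About One Column

A *restriction* $\pi$ fixes some of the columns $X(j)=(X_v(j))_v$. Under $\mathbb E_\pi$, the entries of the remaining, *free*, columns are independent uniform signs, independent of the coins. For free $j$, let $\beta_{vj}=\mathbb E_\pi[X_v(j)\mid T]$. Call $j$ *light* if $\mathbb E_\pi\beta_{vj}^2\le40ks_v/N$ for every $v$.

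**Lemma 2.** *For free $j$, we have $\mathbb E_\pi[Y(j)\mid T]=\prod_v\beta_{vj}$, and $\beta_{vj}$ depends only on the inputs and coins of $A(v)$. If at least $N/10$ columns are free, then at least $N/20$ are light. Every light $j$ satisfies*

$$\mathbb E_\pi\big[\mathbb E_\pi[Y(j)\mid T]^2\big]\le K\Lambda/N .$$

*Proof.* An input is consistent with a given transcript exactly when each supplier $v$, run on $X_v$, $R_v$ and $M_{\mathrm{pa}(v)}$, produces $M_v$. This is a separate condition on each $X_v$. Given $T$, the strings are therefore independent, and the law of $X_v$ is determined by $(R_v,M_{\mathrm{pa}(v)},M_v)$. This proves the first sentence.

By acyclicity, $X_v$ is independent of $(R_v,M_{\mathrm{pa}(v)})$. Hence

$$I(X_v;T)=I(X_v;M_v\mid R_v,M_{\mathrm{pa}(v)})\le s_v.$$

Pinsker's inequality and the independence of the free entries give

$$\sum_{j\text{ free}}\mathbb E_\pi\beta_{vj}^2\le2\sum_{j\text{ free}}I(X_v(j);T)\le2s_v .$$

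Each supplier thus prevents at most $N/(20k)$ columns from being light.

Finally, $\beta_{vj}^2\le(\beta_{vj}^2)^{y_v}$ for every packing $y$. Finner's inequality, with $\zeta_a$ the input and coins of $a$, gives $\mathbb E_\pi\prod_v\beta_{vj}^2\le K\prod_v(s_v/N)^{y_v}$ for light $j$. ∎

### B.2 A Noisy Copy That the Transcript Cannot See

We next construct a string that is correlated with $Y$ but about which the transcript carries little information. We reveal light columns one at a time and accumulate relative entropy. This adds the *squares* of the biases, whereas a hybrid argument adds the biases themselves.

**Lemma 3.** *Let $X=(X_v)_v$ be uniform and let $0<\theta<1$. There is a random string $Z\in\{\pm1\}^N$, with $(X,Z)$ independent of the coins, such that:*

- *(a) $Z$ has the uniform law $U$;*
- *(b) $\langle Z,Y\rangle/N$ has mean at least $0.9\,\theta$ and variance at most $1/N$;*
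- *(c) $\mathrm{KL}(P_{T,Z}\,\|\,P_T\otimes U)\le K\theta^2\Lambda$.*

*Proof.* **Construction.** Let $L=\lceil0.9N\rceil$, and let $\pi_0$ be the empty restriction. For $i=1,\dots,L$, let $j_i$ be the first light column under $\pi_{i-1}$, which exists by Lemma 2. Reveal $W_i=X(j_i)$ and add it to the restriction to form $\pi_i$.

The index $j_i$ is determined by $W_{<i}$. Conditioning on $W_{<i}$ is therefore the same as imposing $\pi_{i-1}$.

Given $X$, draw the entries of $Z$ independently using fresh randomness. Give $Z(j)$ mean $\theta Y(j)$ if $j\in\{j_1,\dots,j_L\}$, and mean zero otherwise. Conditionally on any $X$, the variable $\langle Z,Y\rangle/N$ has mean $\theta L/N$ and variance at most $1/N$. This proves (b).

**A comparison law.** Fix a value of $T$. Let $p_i(\cdot\mid w_{<i})$ be the law of $W_i$ given $T$ and $W_{<i}=w_{<i}$. Let $\chi(w_i)$ be the product of the entries of $w_i$, and let

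$$\gamma_i=\sum_{w_i}p_i(w_i\mid w_{<i})\chi(w_i).$$

The conditional law of $(W,Z)$ is

$$p(w,z)=2^{-N}\prod_{i=1}^Lp_i(w_i\mid w_{<i})\big(1+\theta\chi(w_i)z(j_i)\big).$$

On the same support, define

$$q(w,z)=2^{-N}\prod_{i=1}^Lp_i(w_i\mid w_{<i})\,\frac{1+\theta\chi(w_i)z(j_i)}{1+\theta\gamma_iz(j_i)} .$$

Both $j_i$ and $\gamma_i$ are determined by $w_{<i}$. For fixed $z$, the $i$th factor therefore sums to one over $w_i$. Summing over $w_L,\dots,w_1$ in that order shows that $q$ is a probability law whose $z$-marginal is $U$.

The same calculation without conditioning on $T$ has every $\gamma_i=0$, so that $p=q$. This proves (a).

**Relative entropy.** By data processing and $\ln(1+x)\le x$,

$$\mathrm{KL}(P_{Z\mid T}\|U)\le\mathrm{KL}(p\|q)\le\theta\sum_i\mathbb E[\gamma_iZ(j_i)\mid T]=\theta^2\sum_i\mathbb E[\gamma_i^2\mid T].$$

The equality uses $\mathbb E[Z(j_i)\mid T,W_{<i}]=\theta\gamma_i$. Now $\gamma_i=\mathbb E_{\pi_{i-1}}[Y(j_i)\mid T]$ and $j_i$ is light. Lemma 2 thus gives $\mathbb E[\gamma_i^2\mid W_{<i}]\le K\Lambda/N$. Averaging over $T$ and summing over $i$ proves (c). ∎

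### B.3 From Strings to Explanations

**Lemma 4.** *Let $N\ge1600$ and $0<\eta\le1/4$, and suppose the deployer also holds $X_t\in\{\pm1\}^N$. If a protocol estimates $\langle X_t,Y\rangle/N$ within $\eta$ with probability at least $2/3$ on every input, then $\Lambda\ge c\min\{N,\eta^{-2}\}$, where $c>0$ depends only on $k$.*

*Proof.* Replace $\eta$ by $\max\{\eta,10/\sqrt N\}\le1/4$, and apply Lemma 3 with $\theta=3\eta$. By Chebyshev's inequality, $\langle Z,Y\rangle/N>\eta$ with probability at least $11/12$.

For $\sigma\in\{\pm1\}$, give the deployer $X_t=\sigma Z$. Its output is a function of $(T,\sigma Z)$ and has sign $\sigma$ with probability at least $7/12$. The laws of $(T,Z)$ and $(T,-Z)$ are therefore at total variation distance at least $1/6$.

By Lemma 3(c) and Pinsker's inequality, both laws are within $\sqrt{K\theta^2\Lambda/2}$ of $P_T\otimes U$. Hence $K\theta^2\Lambda\ge1/72$. ∎

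**The hard classes.** Let $N=P$ and $\mu=4\varepsilon_0$. Cut the half-ball $\{u_1>0\}$ into slabs $S_1,\dots,S_N$ with $\mathbb E[u_1\mathbf 1_{S_j}]=\mu/N$. For a string $X$, let $g_X$ equal $X(j)$ on $S_j$ and $1$ elsewhere. Choose one child $\mathrm{ch}(p)$ of each supplier $p$, and let

$$h_v(u,o)=g_{X_v}(u)\prod_{p:\,\mathrm{ch}(p)=v}o_p .\tag{2}$$

These are $P$-bit classes. The chosen edges form a tree directed toward $t$, so each string enters $f_t$ exactly once. Thus $f_t=g_{X_tY}$, where the product of strings is entrywise, and

$$\mathcal E(f_t)_1=\mu\big(\langle X_t,Y\rangle/N-1\big).\tag{3}$$

An $\varepsilon$-faithful protocol therefore satisfies Lemma 4 with $\eta=1/4$. For every packing $y$, we obtain

$$P\prod_v(s_v/P)^{y_v}\ge c.$$

Under condition 1, the left side is at most $P^{1-\sum_vy_v(1-b_v)}$ times a polylogarithmic factor, which forces condition 2. Taking an optimal packing gives $\max_vs_v=\Omega(P^{1-1/\tau})$. This completes the proof of Theorem 1. ∎

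## C Proof of Theorem 2

For the upper bound, pad the strings to a length $N<2n$ that is a power of two, and multiply entries along the tree used in (2). Apply Lemma 1 with weights (1) and a large constant $m$. Take $F(j)=(N/n)\prod_vX_v(j)$ for $j\le n$ and $F(j)=0$ otherwise.

For the last sentence of the theorem, fix $X_v\equiv1$ in (2) for every model that is not a base model. By (3), a faithful protocol then solves Gap-Parity with $n=P$.

It remains to prove the lower bound. Write $N=n$ and assume $N$ is large. A deployer who sees all coins and messages can simulate the suppliers that have no input. We may thus assume that all $k$ suppliers are base models, each sending $s$ bits. This leaves $\tau$ unchanged. Let $\phi(T)\in\{\pm1\}$ be the output.

**Two cases.** Let $y$ be an optimal packing. We claim that at least one of the following holds.

- **Case I.** Two distinct suppliers $p,q$ have $y_p,y_q\le1/2$.
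- **Case II.** $\tau$ is an integer, and some $\tau$ suppliers have pairwise disjoint sets $A(v)$.

Suppose Case I fails, and let $p$ minimize $y_p$. The other $k-1$ suppliers have weights above $1/2$, so their ancestor sets are disjoint and $\tau\ge k-1$. If $A(p)$ meets none of those sets, then $\tau=k$. Otherwise $y_p+y_v\le1$ for some $v\ne p$, and $\tau=k-1$. Either way, Case II holds.

### C.1 Case I

**A second moment.** Fix a restriction $\pi$ with at least $N/10$ free columns, and let $\mathcal L$ be its set of light columns. Given all coins $R$, the vectors $\beta_v=(\beta_{vj})_{j\text{ free}}$ are independent, because every supplier is a base model. Let

$$\Gamma_v=\mathbb E_\pi[\beta_v\beta_v^\top\mid R],\qquad d_{vj}=\Gamma_v(j,j),\qquad D_j=\prod_{v\ne p,q}d_{vj}.$$

The matrix $\Gamma_v$ depends only on the coins of $A(v)$. The free entries of $X_v$ have identity second-moment matrix, so Jensen's inequality gives $0\preceq\Gamma_v\preceq I$. Consequently,

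$$|\Gamma_v(j,j')|\le\sqrt{d_{vj}d_{vj'}},\qquad\sum_{j'}\Gamma_v(j,j')^2\le d_{vj}\le1 .$$

Using these bounds, symmetry and Cauchy–Schwarz,

$$\begin{aligned}
\mathbb E_\pi\Big[\Big(\sum_{j\in\mathcal L}\prod_v\beta_{vj}\Big)^2\,\Big|\,R\Big]
&=\sum_{j,j'\in\mathcal L}\prod_v\Gamma_v(j,j')\\
&\le\sum_{j,j'\in\mathcal L}\frac{D_j+D_{j'}}2\,|\Gamma_p(j,j')\Gamma_q(j,j')|\\
&\le\sum_{j\in\mathcal L}D_j\sqrt{d_{pj}d_{qj}}\ \le\ \sum_{j\in\mathcal L}\prod_vd_{vj}^{\,y_v}.
\end{aligned}$$

By Finner's inequality and lightness, the right side has expectation at most $\lambda:=KN(s/N)^\tau$. Lemma 2 and Cauchy–Schwarz now give $\sum_{j\in\mathcal L}\mathbb E_\pi[\phi(T)Y(j)]\le\sqrt\lambda$. Since $|\mathcal L|\ge N/20$, some free column $j$ satisfies

$$\mathbb E_\pi[\phi(T)Y(j)]\le20\sqrt\lambda/N .$$

**Fixing columns.** Choose $\sigma\in\{\pm1\}$ so that $\sigma\mathbb E[\phi]\le0$ under the empty restriction. For any free column,

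$$\sigma\,\mathbb E_\pi[\phi\mid Y(j)=\sigma]=\sigma\,\mathbb E_\pi[\phi]+\mathbb E_\pi[\phi\,Y(j)].$$

We can therefore fix some column to a value with product $\sigma$ while increasing $\sigma\mathbb E_\pi[\phi]$ by at most $20\sqrt\lambda/N$. After $\lceil0.9N\rceil$ such steps, $\sigma\mathbb E_\pi[\phi]\le20\sqrt\lambda$.

Every completion of the final restriction satisfies the promise with answer $\sigma$, so correctness requires $\sigma\mathbb E_\pi[\phi]\ge1/3$. Hence $\lambda\ge1/3600$ and $s=\Omega(N^{1-1/\tau})$.

### C.2 Case II

If $\tau=1$, the claim follows from $s\ge1$. Otherwise, fix the inputs of all but the $\tau$ disjoint suppliers to all ones, and let the deployer simulate them. We may now assume that $k=\tau\ge2$ and that the sets $A(v)$ are disjoint. Repetition reduces the error to $1/100$ and multiplies $s$ by a constant.

Single out a supplier $q$. Write $x$ for its input, $r$ for the coins of $A(q)$, and $M_q(x,r)$ for its message. From now on, $X$ and $Y$ refer only to the other $k-1$ suppliers, and $T$ consists of their messages and all coins other than $r$. These are independent of $r$. Define

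$$F_x(T)=\mathbb E_r\,\phi\big(T,r,M_q(x,r)\big)\in[-1,1].$$

Apply Lemma 3 to the other suppliers with $\theta=0.9$. The resulting uniform string $Z$ satisfies $\langle Z,Y\rangle\ge0.7N$ with probability $1-o(1)$, and

$$\mathrm{KL}(P_{T,Z}\|P_T\otimes U)\le KN(s/N)^{k-1}.\tag{4}$$

We will show that this divergence is $\Omega(N/s)$.

**Many inputs that look alike.** Let $\ell=\lfloor N/(1000s)\rfloor$. If $\ell<64$, then $s=\Omega(N)$ and we are done. Otherwise, draw independent copies $r_1,\dots,r_\ell$ of $r$, and let

$$\hat F_x(T)=\frac1\ell\sum_i\phi\big(T,r_i,M_q(x,r_i)\big).$$

For fixed $x$ and $T$, Hoeffding's inequality gives $\Pr[|\hat F_x(T)-F_x(T)|>1/2]\le2e^{-\ell/8}$. By averaging and Markov's inequality, we can fix the $r_i$ so that, for at least half of all $x$, this event has $P_T$-probability at most $4e^{-\ell/8}$.

Among these $x$, some set $\mathcal S$ of density at least $2^{-\ell s-1}\ge2^{-N/1000-1}$ in the cube shares the same $\ell$ messages. All members of $\mathcal S$ have the same $\hat F_x$. Therefore

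$$P_T\big[F_x(T)-F_{x'}(T)>1\big]\le8e^{-\ell/8}\qquad\text{for all }x,x'\in\mathcal S.\tag{5}$$

**A test that distinguishes the two laws.** Let $x(z)$ be a point of $\mathcal S$ nearest to $z$ in Hamming distance. By McDiarmid's inequality, the distance from $Z$ to $\mathcal S$ deviates from its mean by at least $N/20$, in a given direction, with probability at most $e^{-N/200}$. This is less than the density of $\mathcal S$, so the mean is below $N/20$. The distance is thus at most $N/10$ with probability $1-o(1)$. The same holds for $-Z$.

It follows that, with probability $1-o(1)$,

$$\langle x(Z),Y\rangle\ge N/2\qquad\text{and}\qquad\langle x(-Z),Y\rangle\le-N/2 .$$

Let $\Delta(T,Z)=F_{x(Z)}(T)-F_{x(-Z)}(T)$, and condition on any $(X,Z)$ satisfying both inequalities. The coins are independent of $(X,Z)$, so correctness gives $\Delta$ a conditional mean of at least $1.96$. Since $\Delta\le2$, Markov's inequality shows that $\Delta>1$ with conditional probability at least $0.96$.

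The event $\{\Delta>1\}$ thus has probability at least $1/2$ under $P_{T,Z}$. By (5), it has probability at most $8e^{-\ell/8}$ under $P_T\otimes U$. Data processing gives

$$\mathrm{KL}(P_{T,Z}\|P_T\otimes U)\ge\tfrac12\big(\ell/8-\ln8\big)-\ln2\ge\frac{\ell}{32}\ge\frac{N}{64000\,s}.$$

Comparing with (4) yields $s^k\ge N^{k-1}/(64000K)$. Since $k=\tau$, the proof is complete. ∎

## D Proof of Theorem 3

### D.1 Lower Bound

For small $r>0$, place $N=\Theta(r^{-\rho})$ disjoint balls of radius $r$ in the part of the unit ball where $u_1\ge1/2$. Let $z_j$ be their centers, and define

$$\psi_j(u)=\frac{\max\{r-\|u-z_j\|_2,\,0\}}{2z_{j,1}},\qquad g_X=\sum_jX(j)\psi_j .$$

Each $g_X$ is 1-Lipschitz. By the symmetry of each bump, $\mathbb E[\psi_j(u)u_1]=c_1r^{\rho+1}$, where $c_1>0$ depends only on $\rho$.

Replace multiplication in (2) by the gate

$$\star(a_1,\dots,a_d)=\Big(\prod_i\operatorname{sign}a_i\Big)\min_i|a_i| .$$

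This gate is 1-Lipschitz in $\ell_\infty$. If its values at $a$ and $a'$ have opposite signs, then so do some $a_i$ and $a_i'$, and the values differ by at most $|a_i|+|a_i'|=|a_i-a_i'|$. Otherwise they differ by the difference of the two minima. The resulting $h_v$ therefore belongs to $\mathcal H_v$.

On ball $j$, all arguments of every gate have modulus $\psi_j(u)$. Hence $f_t=g_{X_tY}$ and $\mathcal E(f_t)_1=c_1r^{\rho+1}\langle X_t,Y\rangle$. A faithful protocol thus estimates $\langle X_t,Y\rangle/N$ within $\eta=c_2\varepsilon/r$, for a constant $c_2$. Whenever $\eta\le1/4$, Lemma 4 gives

$$N(s^*/N)^\tau\ge c\min\{N,\eta^{-2}\}.$$

Taking $r=4c_2\varepsilon$ gives $s^*=\Omega(\varepsilon^{-\rho(1-1/\tau)})$. Taking $r=\varepsilon^{2/(\rho+2)}$ gives $\eta^{-2}=\Theta(N)$, and hence $s^*=\Omega(N)=\Omega(\varepsilon^{-2\rho/(\rho+2)})$.

### D.2 Upper Bound

**Discretization.** Let $L$ be the least integer with $\sqrt\rho\,2^{-L}\le\varepsilon/4$. Each supplier rounds its output to a grid in $[-1,1]$ with error at most $\varepsilon/(4k)$, using $O(L)$ bits. By the Lipschitz condition, rounding errors at most add along paths. The rounded pipeline $\tilde f$ therefore satisfies $|\tilde f-f_t|\le\varepsilon/4$.

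For $0\le i\le L$, divide $[-1,1]^\rho$ into $N_i=2^{\rho i}$ dyadic cubes. Let $f^{(i)}$ equal $\tilde f(z_Q)$ on the cube $Q$ with center $z_Q$, and let $f^{(-1)}=0$. Then $\|\mathcal E(f^{(L)})-\mathcal E(f_t)\|_2\le\varepsilon/2$, and

$$\mathcal E(f^{(L)})=\sum_{i=0}^L\frac1{N_i}\sum_QF_i(Q),\qquad F_i(Q)=\big(f^{(i)}-f^{(i-1)}\big)(z_Q)\cdot N_i\,\mathbb E[u\mathbf 1_Q(u)].$$

Computing $F_i(Q)$ requires the pipeline at no more than two points, the centers of $Q$ and of its parent cube. Since $f_t$ is 1-Lipschitz and $\varepsilon=O(2^{-L})$, we have $\|F_i(Q)\|_2=O(2^{-i})$.

**Estimation.** Apply Lemma 1 independently at each level, with weights (1) and

$$m_i=\min\{N_i,\ C'L\,4^{-i}\varepsilon^{-2}\}.$$

For a large constant $C'$, every $m_i\ge1$, and each level is either exact or has mean squared error at most $\varepsilon^2/(12(L+1))$. The estimates are independent and unbiased, so their sum has mean squared error at most $\varepsilon^2/12$. Markov's inequality shows that the protocol is $\varepsilon$-faithful.

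**Cost.** Level $i$ costs each supplier $O(L^2\kappa(i)+L)$ bits, where

$$\kappa(i)=N_i^{1-1/\tau}\min\{N_i,\ 4^{-i}\varepsilon^{-2}\}^{1/\tau}.$$

View $i$ as a real variable. Then $\kappa(i)=N_i$ until $N_i$ reaches $\varepsilon^{-2\rho/(\rho+2)}$. Beyond that point, $\log\kappa$ is affine in $i$, and $\kappa(L)=\Theta(\varepsilon^{-\rho(1-1/\tau)})$. Thus $\kappa(i)=O(\varepsilon^{-\alpha})$ throughout. Summing over the $L+1$ levels gives $s^*(\varepsilon)=O(\varepsilon^{-\alpha}\log^3(1/\varepsilon))$. ∎
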